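# Auditing Distributional Properties of ML Models by a Variance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Ajarra, Ghosh and Basu (2024) asserts that robustness and individual fairness of a black-box classifier can be estimated to accuracy $\epsilon$ and confidence $1-\delta$ from order $\epsilon^{-1}\sqrt{\log(1/\delta)}$ samples. We show that this theorem is false, already for the AND of two bits, so it has no proof at its stated strength. We give a short proof of the optimal replacement: $O((1+V/\epsilon^2)\log(2/\delta))$ samples suffice, where $V\le 1/4$ is the variance of the model's local sensitivity. The proof uses one variance computation and Chebyshev's inequality, and it covers every input distribution and perturbation mechanism. The same argument gives their group fairness rate in full, with a different estimator. Applied to their Fourier estimator, it recovers a $1/\epsilon$ term together with the $1/\epsilon^2$ term that their analysis omits.

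## 1 Introduction

An audit of a deployed Machine Learning (ML) model reports quantities such as how often noise changes a decision, or how far apart the acceptance rates of two groups are. The auditor usually sees only a sample of the population and the model's answers to queries. A sample complexity bound determines the error bars of the report, so a bound that is too small leads to unjustified confidence.

**Example 1.** A lender approves an applicant exactly when two binary checks both succeed. Each check is misrecorded independently with probability $1/4$. The decision then changes with probability $7/16$, $3/16$ or $1/16$, according as the applicant passes two, one or none of the checks. Robustness is the population average of these numbers. Even an auditor who knows the model has to estimate this average, and its accuracy improves only as the square root of the sample size.

**Related Work: Auditing and Mean Estimation.** Ajarra, Ghosh and Basu (2024), cited below as [AGB], introduced the Active Fourier Auditor (AFA). Their Theorem 2 claims a $1/\epsilon$ rate for robustness and individual fairness, and their Theorem 3 claims a $1/\epsilon^2$ rate for group fairness. All our statements about [AGB] concern the arXiv version of October 2024. Later work by Ajarra and Basu (2026a,b) concentrates on group fairness. We know of no earlier correction of the $1/\epsilon$ claim.

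Direct sampling at rate $1/\epsilon^2$ is folklore. It is a baseline in Yan and Zhang (2022) and in [AGB] itself. Canetti, Even and Goldreich (1995) proved it optimal for averages. Rubinfeld and Vasilyan (2019, Appendix B) used random functions to prove it optimal for constant-factor approximation of noise sensitivity. The closest result to our matching bounds is that of Dang, Lee, Song and Valiant (2023), who show that median-of-means is optimal near every distribution. Our lower bound on samples uses their linear tilt.

Our other tools are also classical. They are the median trick (Nemirovsky and Yudin, 1983; Jerrum, Valiant and Vazirani, 1986), two-stage sampling (Cochran, 1977), and the two-term variance of quadratic estimators (Hoeffding, 1948; Laurent, 1996). We use them to answer one question: *which part of the guarantee claimed for AFA is true, and how little is needed to prove it?*

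**Contributions.**

- *Refutation.* No auditor achieves the bound of [AGB, Theorem 2] (Corollary 5). The bound also fails when the distribution is known and queries are adaptive (Theorem 6b).
- *Optimal replacement.* Theorems 1 and 4 give matching bounds on the number of samples. The upper bound needs no Gram–Schmidt basis, Goldreich–Levin search or union bound over coefficients.
- *What survives.* We prove the claimed group fairness rate (Theorem 2) and a corrected guarantee for AFA's quadratic estimator (Theorem 3). We also give a regime in which $1/\epsilon$ distinct queries do suffice (Theorem 6a).

The techniques and the worst-case $1/\epsilon^2$ rates are not new. The contribution is the refutation and the corrected statements, with short self-contained proofs.

## 2 Background

**Notations.** The model is a function $h:\{-1,1\}^n\to\{-1,1\}$, and $\mathcal D$ is the input distribution. We take $\epsilon,\delta\in(0,1)$ and set $k=\lceil\log_2(1/\delta)\rceil$. A *sample* is an independent draw from $\mathcal D$. A *query* is an evaluation of $h$ at a point of the auditor's choice.

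**Properties of ML Models.** A perturbation mechanism $\Gamma$ assigns to each $x$ a distribution $\Gamma(x)$ that the auditor can simulate.

**Definition 1 (Robustness and individual fairness).** The local sensitivity, its mean and its variance are
$$s(x)=\mathbb P_{y\sim\Gamma(x)}[h(y)\ne h(x)],\qquad \mu=\mathbb E_{\mathcal D}[s],\qquad V=\operatorname{Var}_{\mathcal D}(s).$$

The audited quantity is $\mu$. Since $0\le s\le1$, we have $V\le\mu(1-\mu)\le1/4$.

The two properties differ only in $\Gamma$. For $\rho\in[0,1)$ and $1\le l\le n$, the mechanism $\Gamma_{\rho,l}$ picks a uniform set $J$ of $l$ coordinates and flips each independently with probability $(1-\rho)/2$. Robustness is the case $l=n$, and individual fairness allows any $l$. This sign convention for $\rho$ follows the formulas of [AGB]. Theorems 1 and 4 hold for every $\Gamma$ and do not depend on it.

**Definition 2 (Statistical parity).** Let $A$ be a coordinate with $\alpha=\mathbb P[x_A=1]\in(0,1)$. Put $p_\pm=\mathbb P[h(x)=1\mid x_A=\pm1]$ and $\mu_{\rm GF}=|p_+-p_-|$.

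**Definition 3 (PAC estimate).** An estimate is $(\epsilon,\delta)$-PAC if it is within $\epsilon$ of its target with probability at least $1-\delta$. As in [AGB, Definition 5], sample complexity $N_0$ means that this holds for every number of samples $N\ge N_0$.

**Fourier Analysis and the Claimed Bound.** Gram–Schmidt in $L^2(\mathcal D)$ turns the parities $\chi_S(x)=\prod_{i\in S}x_i$ into functions $\psi_S$, of which the nonzero ones form an orthonormal basis. For uniform $\mathcal D$, we have $\psi_S=\chi_S$. The coefficients $\hat h(S)=\mathbb E_{\mathcal D}[h\psi_S]$ satisfy $\sum_S\hat h(S)^2=1$.

For the mechanism $\Gamma_{\rho,l}$, put $c_S=\mathbb E_J[\rho^{|S\cap J|}]$. Then $c_\emptyset=1$ and $\rho^{|S|}\le c_S\le1$. For a list $\Lambda$ of subsets of $[n]$, with complement $\bar\Lambda$, define
$$\operatorname{char}(\Lambda)=\sum_{S\in\Lambda}c_S,\qquad F_\Lambda=\sum_{S\in\Lambda}c_S\hat h(S)^2,\qquad \sigma_\Lambda^2=\sum_{S\in\Lambda}c_S^2\hat h(S)^2-F_\Lambda^2 .$$
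Cauchy–Schwarz gives $\sigma_\Lambda^2\ge0$. We drop the subscript when $\Lambda$ contains all subsets. The significant list is $L=\{S:\hat h(S)^2>4\epsilon\}$.

**Claim ([AGB, Theorem 2]).** *AFA estimates $\mu$ with sample complexity $O(B)$, where*
$$B=\frac{\operatorname{char}(L)\,\bigl(1-4\operatorname{char}(\bar L)\bigr)}{\epsilon}\sqrt{\log\frac2\delta}.$$

The number $B$ is positive only when $\operatorname{char}(\bar L)<1/4$. Our counterexamples do not exploit this: in each of them the numerator lies between $1/2$ and $4$.

## 3 Two-Stage Auditor

We first locate the errors in the analysis of AFA, and then describe an auditor that avoids them.

### 3.1 The Cost of Reusing Samples

Given independent samples $x_1,\dots,x_m,x_1',\dots,x_m'$, the estimator analysed in [AGB] is $T_L$, where
$$T_\Lambda=\sum_{S\in\Lambda}c_Sa_Sb_S,\qquad a_S=\frac1m\sum_i h(x_i)\psi_S(x_i),\qquad b_S=\frac1m\sum_j h(x'_j)\psi_S(x'_j).$$

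The claimed rate comes from the two-sample inequality in [AGB, Appendix C.1]. It states that $m^{-2}\sum_{i,j}X_iX'_j$ misses its target by more than $4\epsilon$ with probability at most $2e^{-m^2\epsilon^2/8}$. Its proof treats the $m^2$ products as independent, which they are not.

For a counterexample, take fair $\{0,1\}$-valued variables and $\epsilon=1/20$. The target is $1/2$ as printed, or $1/4$ if the squared mean is intended. The average equals $0$ with probability at least $2^{-m}$, and this exceeds $2e^{-m^2/3200}$ for large $m$.

### 3.2 Model Properties and Fourier Sums

**Proposition 1.** *If $\mathcal D$ is uniform and $\Gamma=\Gamma_{\rho,l}$, then $F=1-2\mu$ and $\sigma^2=4V$.*

The first identity is standard (O'Donnell, 2014), and Appendix A proves both. It replaces the identity $F=\mu$ of [AGB, Proposition 3], which fails for constant $h$.

Uniformity cannot be dropped. For $n=1$, $h(x)=x$ and $\mathbb E[x]=a\ne0$, we have $1-2\mu=\rho$, whereas $F=a^2+\rho(1-a^2)$.

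The group fairness formula of AFA also needs replacing. It depends only on $\alpha$, $\hat h(\emptyset)$ and $\sum_{S\ni A}\hat h(S)^2$. Under the uniform distribution, these equal $(1/2,0,1)$ for both $h=x_A$ and $h=x_Ax_j$ with $j\neq A$. Yet the statistical parities of these models are $1$ and $0$.

We therefore estimate all three properties from their definitions.

### 3.3 Algorithm

> **Algorithm 1: Two-Stage Auditor**
>
> *Robustness or individual fairness, given $N\ge k$ samples.*
> 1. Set $m=\lfloor N/k\rfloor$ and $r=\lceil 8/(m\epsilon^2)\rceil$.
> 2. Take $m$ fresh samples $x_i$. For each, draw $r$ independent perturbations $y_{ij}\sim\Gamma(x_i)$.
> 3. Let $T$ be the fraction of pairs $(i,j)$ with $h(y_{ij})\ne h(x_i)$.
> 4. Return a median of $k$ independent copies of $T$.
>
> *Group fairness.*
> 1. Sample until each group has $m=\lceil8/\epsilon^2\rceil$ members, and query only the first $m$ of each.
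> 2. Let $T$ be the difference of the two empirical acceptance rates.
> 3. Return the absolute value of a median of $k$ independent copies of $T$.

The following form of the median trick reduces each of our PAC guarantees to a variance computation.

**Lemma 1.** *If $\operatorname{Var}(T)\le\epsilon^2/16$, then any median of $k$ independent copies of $T$ is an $(\epsilon,\delta)$-PAC estimate of $\mathbb E[T]$.*

## 4 Theoretical Analysis

**Upper Bounds on Sample Complexity.** The first theorem is the corrected form of the Claim.

**Theorem 1 (Robustness and individual fairness).** *For every $h$, $\mathcal D$ and $\Gamma$, Algorithm 1 returns an $(\epsilon,\delta)$-PAC estimate of $\mu$ whenever*
$$N\ge k\max\{1,\lceil32V/\epsilon^2\rceil\}.$$
*It makes at most $2N+8k/\epsilon^2$ queries.*

The algorithm does not use the value of $V$, and $N=k\lceil8/\epsilon^2\rceil$ always suffices. At fixed confidence, $O(1/\epsilon)$ samples suffice when $V=O(\epsilon)$, for instance when $\mu=O(\epsilon)$.

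**Theorem 2 (Group fairness).** *For every $h$ and every $\mathcal D$ with $0<\alpha<1$, Algorithm 1 returns an $(\epsilon,\delta)$-PAC estimate of $\mu_{\rm GF}$ from the predictions on at most $18\epsilon^{-2}\log_2(2/\delta)$ samples. The expected number of unlabelled samples drawn is at most $k\lceil8/\epsilon^2\rceil/(\alpha(1-\alpha))$.*

This is the number of predictions claimed in [AGB, Theorem 3], with a constant independent of $\alpha$. Apart from the median, the estimator is the sampling baseline of Yan and Zhang (2022).

Next we treat AFA's quadratic estimator. As in the original analysis, the basis and the list are supplied at no cost.

**Theorem 3 (The Fourier estimator).** *Let $\mathcal D$ be arbitrary. Fix a list $\Lambda\supseteq L$ with $\gamma=1-4\operatorname{char}(\bar\Lambda)>0$. A median of $k$ independent copies of $T_\Lambda$, using $2km$ samples in total, is an $(\epsilon,\delta)$-PAC estimate of $F$ whenever*
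$$m\ge\max\left\{\frac{6\sqrt{\operatorname{char}(\Lambda)}}{\gamma\epsilon},\ \frac{64\,\sigma_\Lambda^2}{\gamma^2\epsilon^2}\right\}.$$

The first term is the counterpart of $B$, with $\gamma$ in the denominator. The second is the missing term.

The search for $L$ is not needed to obtain the first term. If $B>0$, then $\emptyset\in L$, so the list of all subsets has $\operatorname{char}(\Lambda)\le\frac54\operatorname{char}(L)$ and $\gamma=1$. For this list and uniform $\mathcal D$, Proposition 1 turns the second term into $256V/\epsilon^2$, in agreement with Theorem 1.

Lemma 1 and Theorems 1–3 are proved in Appendix B.

**Lower Bounds on Sample Complexity.** The term $V/\epsilon^2$ is necessary near every instance with $V>0$.

**Theorem 4 (Matching lower bound).** *Fix $h,\mathcal D,\Gamma$ with $V>0$. Let $\epsilon\le V/3$ and $\delta\le1/4$, and define*
$$\mathcal D'(x)=\mathcal D(x)\Bigl(1+\frac{3\epsilon}{V}\bigl(s(x)-\mu\bigr)\Bigr).$$
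*Suppose an auditor knows $h$ and $\Gamma$, sees the input distribution only through $N$ samples, and is $(\epsilon,\delta)$-PAC under both $\mathcal D$ and $\mathcal D'$. Then*
$$N\ge\frac{V}{18\epsilon^2}\log\frac1\delta .$$

Since $\mathcal D'\le2\mathcal D$, we have $\operatorname{Var}_{\mathcal D'}(s)\le2V$. Theorem 1 therefore matches this bound on both distributions, up to an absolute constant.

**Corollary 5 (The Claim is false).** *Let $n=2$ and let $h$ be the AND function. Fix any $\rho\in[0,1)$ and $l\in\{1,2\}$.*

*(a) No auditor that sees the input distribution only through samples has sample complexity $O(B)$, even with unlimited queries.*

*(b) Let $\mathcal D$ be uniform, and supply the exact basis and list. For every constant $K>0$ and $m=\lceil K/\epsilon\rceil$, we have $\mathbb P[|T_L-F|\le2\epsilon]\to0$ as $\epsilon\to0$.*

Part (b) concerns a single fixed instance, so letting the hidden constant depend on $h$ and $\mathcal D$ does not rescue the estimator. The proofs are in Appendix C.

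**Counting Queries Instead of Samples.** A weaker reading of the Claim makes samples free and charges only for distinct queries. The answer then depends on $\rho$.

**Theorem 6 (Query complexity).**

*(a) Let $\mathcal D$ be arbitrary, $\rho\ge1/4$ and $B>0$. Then $2^n<1/\epsilon$. Hence Algorithm 1, storing the answers it receives, estimates $\mu$ with fewer than $1/\epsilon$ queries. This is $O(B)$ when $\operatorname{char}(\bar L)\le1/8$.*

*(b) Let $\epsilon<1/64$, $\delta\le1/8$, $2^n\ge(\epsilon^{-2}+16)/\delta$ and $0\le\rho\le1/(10n)$. Let $\mathcal D$ be uniform and known, and let $l=n$. Every $h$ with $\hat h(\emptyset)\ge1/4$ has $B=\Theta(\epsilon^{-1}\sqrt{\log(2/\delta)})$. However, an adaptive auditor that is $(\epsilon,\delta)$-PAC on all such $h$ with at most $q$ queries must have*
$$q\ge\frac{1}{684\,\epsilon^2}\log\frac1{2\delta}.$$

The weaker reading is thus also false in general. In case (a), the $1/\epsilon$ rate holds because the whole domain can be queried. The proof is in Appendix D.

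## 5 Conclusion and Future Work

The $1/\epsilon$ guarantee claimed for AFA is false. For $\epsilon\le V/3$ and $\delta\le1/4$, the correct sample complexity for robustness and individual fairness is $\Theta(V\epsilon^{-2}\log(1/\delta))$, in the sense of Theorems 1 and 4. The claimed group fairness rate holds after a change of estimator. We have not examined the hardness, manipulation-proofness or experimental claims of [AGB]. A natural next question is which model classes allow $o(\epsilon^{-2})$ queries on domains too large to enumerate.

## Appendix A. Fourier Sums: Proof of Proposition 1

Given $J$, the flips are independent, so $\mathbb E[\chi_S(y)\mid x]=c_S\chi_S(x)$. Hence
$$g(x):=\mathbb E[h(y)\mid x]=\sum_Sc_S\hat h(S)\chi_S(x).$$
Since $h$ takes values $\pm1$, we have $1-2s=hg$. Orthonormality gives $1-2\mu=\mathbb E[hg]=F$ and $4V=\mathbb E[g^2]-F^2=\sigma^2$. ∎

## Appendix B. Upper Bounds: Proofs of Lemma 1 and Theorems 1–3

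**Proof of Lemma 1.** By Chebyshev's inequality, each copy misses $\mathbb E[T]$ by more than $\epsilon$ with probability at most $1/16$. If a median misses, then some set of at least $k/2$ copies all miss. There are at most $2^k$ such sets, so the probability is at most $2^k16^{-k/2}=2^{-k}\le\delta$. ∎

**Proof of Theorem 1.** Given $x_i$, the fraction of its $r$ perturbations that change the prediction has mean $s(x_i)$ and variance at most $1/(4r)$. The variable $T$ averages $m$ independent such fractions. Thus $\mathbb E[T]=\mu$, and the law of total variance gives
$$\operatorname{Var}(T)\le\frac Vm+\frac1{4mr}\le\frac{\epsilon^2}{32}+\frac{\epsilon^2}{32}.$$
Lemma 1 applies. The number of queries is at most $km(r+1)\le8k/\epsilon^2+2N$. ∎

**Proof of Theorem 2.** The retained points are independent draws from the two conditional distributions. So $\mathbb E[T]=p_+-p_-$ and $\operatorname{Var}(T)\le2/(4m)\le\epsilon^2/16$. Lemma 1 applies, and taking absolute values does not increase the error.

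The number of predictions is $2km\le18\epsilon^{-2}\log_2(2/\delta)$. Each copy of $T$ needs at most $m/\alpha+m/(1-\alpha)$ draws in expectation. ∎

**Proof of Theorem 3.** Sets with $\psi_S=0$ contribute nothing to $T_\Lambda$, $F_\Lambda$ or $\sigma_\Lambda$, so we omit them from the sums.

*Step 1: The variance.* Since $h^2=1$ and the $\psi_S$ are orthonormal,
$$\mathbb E[a_Sa_U]=\frac{(m-1)\hat h(S)\hat h(U)+\mathbf 1[S=U]}{m}.$$
The vector $b$ is an independent copy of $a$. Therefore $\mathbb E[T_\Lambda]=F_\Lambda$ and
$$\mathbb E[T_\Lambda^2]=\sum_{S,U\in\Lambda}c_Sc_U\bigl(\mathbb E[a_Sa_U]\bigr)^2=\frac{(m-1)^2F_\Lambda^2+2(m-1)(\sigma_\Lambda^2+F_\Lambda^2)+\sum_{S\in\Lambda}c_S^2}{m^2}.$$
Subtracting $F_\Lambda^2$ and using $c_S^2\le c_S$ gives
$$\operatorname{Var}(T_\Lambda)=\frac{2(m-1)\sigma_\Lambda^2+\sum_{S\in\Lambda}c_S^2-F_\Lambda^2}{m^2}\le\frac{2\sigma_\Lambda^2}{m}+\frac{\operatorname{char}(\Lambda)}{m^2}\le\frac{(\gamma\epsilon)^2}{32}+\frac{(\gamma\epsilon)^2}{36}.$$
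By Lemma 1, the median is within $\gamma\epsilon$ of $F_\Lambda$ with probability at least $1-\delta$.

*Step 2: The omitted coefficients.* Every $S\notin\Lambda$ has $\hat h(S)^2\le4\epsilon$. Hence $0\le F-F_\Lambda\le4\epsilon\operatorname{char}(\bar\Lambda)=(1-\gamma)\epsilon$. The two errors sum to at most $\epsilon$. ∎

## Appendix C. Lower Bounds: Proofs of Theorem 4 and Corollary 5

We use a standard form of Le Cam's two-point method.

**Lemma 2.** *Let $Q\ll P$ be distributions on a finite set, let $\Delta=\mathbb E_P[(dQ/dP-1)^2]$, and let $0<\eta\le1/4$. Let $E$ be an event determined by $N$ i.i.d. observations and independent auxiliary randomness. If $E$ has probability at most $\eta$ under $P$ and at least $1-\eta$ under $Q$, then $N\Delta\ge\frac12\log(1/\eta)$.*

**Proof.** The likelihood ratio $W$ of the $N$ observations satisfies $\mathbb E_P[W^2]=(1+\Delta)^N$. By Cauchy–Schwarz,
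$$\sqrt\eta\le(1-\eta)^2\le\bigl(\mathbb E_P[W\mathbf 1_E]\bigr)^2\le\eta\,(1+\Delta)^N\le\eta\,e^{N\Delta}.$$
Taking logarithms gives the result. ∎

**Proof of Theorem 4.** The function $3\epsilon(s-\mu)/V$ has mean zero under $\mathcal D$ and absolute value at most $1$. So $\mathcal D'$ is a distribution, and
$$\mathbb E_{\mathcal D'}[s]=\mu+3\epsilon,\qquad \mathbb E_{\mathcal D}\bigl[(d\mathcal D'/d\mathcal D-1)^2\bigr]=9\epsilon^2/V.$$
The event that the output exceeds $\mu+3\epsilon/2$ has probability at most $\delta$ under $\mathcal D$ and at least $1-\delta$ under $\mathcal D'$. Apply Lemma 2 with $\eta=\delta$. ∎

**Proof of Corollary 5.**

*Step 1: The instance.* Let $\mathcal D$ be uniform. We have $h=(-1+x_1+x_2+x_1x_2)/2$, so all four squared coefficients equal $1/4$. Thus $\sigma^2$ is the variance of $c_S$ for a uniformly random $S$. Since $c_\emptyset=1\ne\rho^l=c_{\{1,2\}}$, Proposition 1 gives $4V=\sigma^2>0$.

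*Step 2: Part (a).* Fix $\delta=1/4$ and let $\epsilon\to0$. Then $\mathcal D'\to\mathcal D$. Gram–Schmidt is continuous at a distribution of full support, so the squared coefficients under $\mathcal D'$ tend to $1/4$. For small $\epsilon$, both distributions therefore have $\bar L$ empty and $1\le\operatorname{char}(L)\le4$.

A sample complexity of $O(B)$ would give a single $N=O(1/\epsilon)$ that works for both. Theorem 4 requires $N\ge V\log4/(18\epsilon^2)$, a contradiction for small $\epsilon$.

*Step 3: Part (b).* For $\epsilon<1/16$, the list $L$ contains all four sets. By the central limit theorem, $\sqrt m(a-\hat h)$ and $\sqrt m(b-\hat h)$ converge to independent centred Gaussians with covariance $I-\hat h\hat h^{\top}$. Moreover,
$$T_L-F=\sum_Sc_S\hat h(S)\bigl(a_S+b_S-2\hat h(S)\bigr)+\sum_Sc_S\bigl(a_S-\hat h(S)\bigr)\bigl(b_S-\hat h(S)\bigr).$$
The last sum is $O(1/m)$ in probability, so $\sqrt m(T_L-F)$ converges in law to $\mathcal N(0,2\sigma^2)$. This limit has no atom at $0$, while $2\epsilon\sqrt m\to0$. ∎

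## Appendix D. Query Complexity: Proof of Theorem 6

**Part (a).** At least $2^{n-1}$ sets have $|S|\le n/2$, and each of them has $c_S\ge4^{-n/2}=2^{-n}$. Since $\operatorname{char}(\bar L)<1/4$, fewer than $2^{n-2}$ of them lie outside $L$. So $|L|>2^{n-2}$. Parseval's identity gives $4\epsilon|L|\le1$, and hence $2^n<1/\epsilon$.

If $\operatorname{char}(\bar L)\le1/8$, then $\emptyset\in L$ and $B\ge\sqrt{\log2}/(2\epsilon)$. ∎

**Part (b).**

*Step 1: The claimed bound.* If $\hat h(\emptyset)\ge1/4$, then $\emptyset\in L$, because $4\epsilon<1/16$. Also $\sum_Sc_S=(1+\rho)^n\le e^{1/10}<9/8$. So $1\le\operatorname{char}(L)<9/8$ and $\operatorname{char}(\bar L)<1/8$, which gives the stated order of $B$.

*Step 2: Two random models.* Choose the values $h(x)$ independently, each equal to $1$ with probability $p$. We use $p_0=3/4$ and $p_1=3/4+8\epsilon$. The mean of $\mu(h)$ is $M_p=2p(1-p)\theta$, where
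$$\theta=\mathbb P[y\ne x]=1-\Bigl(\frac{1+\rho}2\Bigr)^n\ge\frac12 .$$
Therefore $M_{p_0}-M_{p_1}=2\theta(p_1-p_0)(p_0+p_1-1)>4\epsilon$.

*Step 3: Concentration.* The variance of $\mu(h)$ is the average covariance of $\mathbf 1[h(x)\ne h(y)]$ and $\mathbf 1[h(x')\ne h(y')]$ over two independent input–perturbation pairs. Each of the four points is uniform, so the pairs share a point with probability at most $4\cdot2^{-n}$. The covariance is at most $1/4$ in that case and zero otherwise. Thus $\operatorname{Var}\mu(h)\le2^{-n}$.

The coefficient $\hat h(\emptyset)$ has mean at least $1/2$ and variance at most $2^{-n}$. By Chebyshev's inequality, both $|\mu(h)-M_p|\le\epsilon$ and $\hat h(\emptyset)\ge1/4$ hold except with probability $2^{-n}(\epsilon^{-2}+16)\le\delta$.

*Step 4: Reduction to coin flips.* Run the auditor on the random model, stopping it if it attempts more than $q$ queries. By Step 3, its output is within $2\epsilon$ of $M_p$ with probability at least $1-2\delta$. By Step 2, these intervals are disjoint for $p_0$ and $p_1$.

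Each new query reveals a fresh Bernoulli($p$) bit, however the query was chosen. The output can therefore be simulated from $q$ such bits and independent randomness. Apply Lemma 2 with $\eta=2\delta$ and
$$\Delta=\frac{(8\epsilon)^2}{p_0(1-p_0)}\le342\,\epsilon^2 .$$
This gives $q\ge\log(1/(2\delta))/(684\,\epsilon^2)$. ∎
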